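# Tree Representations of Vertex Separators in Graphs Without Large Clique Subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an undirected graph on $n$ vertices with unit vertex costs, we ask whether a single tree can represent all of its vertex separators, together with the components they leave. Such trees always exist for edge cuts, with polylogarithmic distortion. For vertex cuts, polynomial distortion is unavoidable in general. We show that large clique subdivisions are the only obstruction. Every graph with no subdivision of $K_t$ has such a tree of distortion $O(t^4\log^6 n)$, computable in randomized polynomial time. For fixed $t$, this gives a polylogarithmic approximation for the capacitated vertex separator problem, with no violation of the capacities, whenever the number of shores is fixed or unrestricted. The construction also gives an oblivious routing with competitive ratio $O(t^4\log^9 n)$ for unit vertex capacities. Conversely, every subdivision of $K_t$ has a subgraph on which both quantities are $t^{\Omega(1)}$. This characterizes the subgraph-closed classes that admit polylogarithmic bounds.

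**Keywords:** vertex separators • graph decomposition • cut trees • topological minors • oblivious routing

## 1. Introduction

Many interdiction problems ask for a few vertices whose deletion breaks a graph into acceptable pieces. Our starting point is the following problem, studied by Borndörfer et al. (1998) and Furini et al. (2022).

**Definition 1 (Capacitated Vertex Separator Problem).** An instance of the CVSP consists of a simple graph $G=(V,E)$ and positive integers $k$ and $b$. The task is to find a smallest $S\subseteq V$ such that the components of $G-S$ can be distributed among $k$ *shores* of at most $b$ vertices each.

Small values of $k$ arise when a matrix is split among parallel machines. The case $k\ge |V|$ arises in the containment of epidemics. In the related problem MinMaxC, at most $B$ vertices are deleted and the largest remaining component is minimized.

Furini et al. (2022) treat both problems as games in which a leader deletes vertices and a follower inspects the components. They suggest that many deletion problems share this structure, and they call for approximate methods. We look for one object that serves all such followers at once.

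**Definition 2 (Separator Tree).** Let $T$ be a tree whose leaves include $V$. Some nodes $z$ of $T$ are *deletable* and carry a set $W_z\subseteq V$. Every $v\in V$ is deletable, with $W_v=\{v\}$. For a set $Z$ of deletable nodes, put
$$W(Z)=\bigcup_{z\in Z}W_z,\qquad c(Z)=\sum_{z\in Z}|W_z|.$$
The *pieces* of $T-Z$ are the nonempty intersections of its components with $V$. We call $T$ a *separator tree of distortion $\alpha$* if:

- **(T1)** for every $uv\in E$ and every deletable $z$ on the $u$–$v$ path of $T$, the set $W_z$ contains $u$ or $v$;
- **(T2)** for every $S\subseteq V$ there is a set $Z$ with $c(Z)\le\alpha|S|$ such that every piece of $T-Z$ lies in a component of $G-S$.

By (T1), every component of $G-W(Z)$ lies in a piece of $T-Z$. Solutions can therefore be moved in both directions between $G$ and $T$ without enlarging any component. This is what allows exact capacities to be kept.

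The distortion we obtain depends on the following parameter.

**Definition 3 (Subdivision Density).** A subdivision of a simple graph $\Gamma$ in $G$ is *separated* if every edge of $\Gamma$ is subdivided at least once and no edge of $G$ joins the interiors of two different subdivision paths. The *subdivision density* $\rho(G)$ is the least positive integer $\rho$ such that $|E(\Gamma)|\le\rho|V(\Gamma)|$ for every $\Gamma$ having a separated subdivision in $G$.

This parameter is small for several familiar classes:

- Planar graphs have $\rho\le3$.
- Graphs with no subdivision of $K_t$ have $\rho=O(t^2)$, because such graphs, and hence all the graphs $\Gamma$, have average degree $O(t^2)$ (Komlós and Szemerédi 1996, Bollobás and Thomason 1998).
- Graphs with no induced $K_{1,r+1}$ have $\rho\le\lceil r/2\rceil$, because $\Gamma$ has maximum degree at most $r$. Examples are unit disk graphs ($r=5$) and the row-intersection graphs of matrices with at most $r$ nonzeros per row.

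### 1.1. Notation

We write $n=|V|\ge2$ and $\rho=\rho(G)$. For $C\subseteq V$, the set $N(C)$ consists of the vertices outside $C$ with a neighbor in $C$. A *separation* is a partition $(Y_1,Y,Y_2)$ of the vertex set, with empty parts allowed, such that no edge joins $Y_1$ to $Y_2$. Its *ratio* with respect to a set $X$ is
$$\frac{|Y|}{\min\{|X\cap(Y_1\cup Y)|,\ |X\cap(Y_2\cup Y)|\}},$$
read as $\infty$ if the denominator is zero.

An *oblivious routing* fixes a unit flow for every pair of vertices and serves each demand by scaling these flows. The *vertex congestion* of a routing is the largest total flow on paths containing a single vertex, endpoints included. The *competitive ratio* is the worst ratio, over all demands, between this congestion and the least possible one.

Our randomized algorithms succeed with probability at least $1-1/n$.

### 1.2. Paper Contributions

The main result is the following.

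**Theorem 1.** *Every graph has a separator tree of distortion $\alpha=O(\rho^2\log^6 n)$, computable in randomized polynomial time.*

Dynamic programming on this tree gives algorithms with exact capacities.

**Theorem 2.** *With $\alpha=O(\rho^2\log^6 n)$, there are randomized algorithms for the following tasks.*

*(a) Find a feasible CVSP solution of size at most $\alpha$ times the optimum. The running time is $n^{O(k)}$ in general and polynomial if $k\ge n$.*

*(b) In polynomial time, delete at most $\alpha B$ vertices so that the largest remaining component is no larger than the best attainable with $B$ deletions. The same holds for the number of connected pairs of vertices.*

The construction also controls flows.

**Theorem 3.** *Every connected graph with unit vertex capacities has an oblivious routing with competitive ratio $O(\rho^2\log^9 n)$ for vertex congestion.*

Finally, clique subdivisions are a real obstruction.

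**Theorem 4.** *For a class of graphs closed under subgraphs, the following are equivalent:*

1. *Its $n$-vertex members contain subdivisions of $K_t$ only for $t\le\operatorname{polylog} n$.*
2. *Its members have separator trees of polylogarithmic distortion.*
3. *Its connected members, with unit vertex capacities, have oblivious routings of polylogarithmic competitive ratio.*

Section 2 decomposes the graph into well-linked sets. Section 3 contains the main combinatorial step, which controls how these sets share their neighbors. Section 4 proves Theorem 1, and Sections 5, 6 and 7 prove Theorems 2, 3 and 4. Section 8 concludes.

### 1.3. Literature Review

Räcke (2002) showed that the edge cuts and edge-capacitated flows of every graph are captured by a tree, up to polylogarithmic factors. Räcke (2008) obtained $O(\log n)$ ratios for oblivious routing and minimum bisection. We use the single-tree cut theorem of Räcke and Shah (2014) as a black box.

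The closest work on vertex cuts is by Räcke et al. (2018). For unweighted graphs they give vertex cut trees of quality $\tilde O(\sqrt n)$, and the same ratio for vertex bisection. They also prove polynomial lower bounds on the quality of such trees.

The closest work on routing is by Hajiaghayi et al. (2007). With vertex capacities they obtain a competitive ratio $O(\Delta\operatorname{polylog}n)$ for maximum degree $\Delta$. In general there is an $\Omega(\sqrt n)$ lower bound, which originates with Azar et al. (2003).

To our knowledge, no polylogarithmic bound was known for either question, even on planar graphs of unbounded degree. We do not improve the bounds for arbitrary graphs, nor the dependence on $\Delta$.

For the CVSP with $k\ge n$, Lee (2017) gives an $O(\log b)$-approximation that either exceeds $b$ by a constant factor or takes time exponential in $b$. He also shows that a polynomial-time $f$-approximation with exact capacity gives a $2f^2$-approximation for Densest $k$-Subgraph. Replacing $\rho^2$ by $\rho^{o(1)}$ in Theorem 2(a) would therefore give an $n^{o(1)}$-approximation for that problem.

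Three ingredients of our proof are borrowed. The hierarchy of Section 2 is the vertex expander hierarchy of Long et al. (2025). Assigning components to pairs of their neighbors is a standard device for sparse graphs (e.g., Gajarský et al. 2017). The sampling argument in Proposition 2 follows the method of Clarkson and Shor (1989). Excluded subdivisions also mark the limit of tractability for first-order logic with connectivity predicates (Pilipczuk et al. 2022).

### 1.4. An Example with Unequal Capacities

Theorem 3 fails for unequal capacities, even on series-parallel graphs. A weighted example of the following kind is used against cut trees by Räcke et al. (2018).

Take an edge $uv$ and $m$ paths $u\,x_i\,y_i\,v$. Give capacity $\sqrt m$ to $u$ and each $x_i$, capacity $1$ to each $y_i$, and capacity $m$ to $v$. Measure congestion relative to these capacities. A demand of $\sqrt m$ from a single $x_i$ to $v$ can be routed with congestion 1. So can unit demands from all the $x_i$ to $v$.

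If an oblivious routing sends at least half of the flow of some $x_i$ through $y_i$, the first demand has congestion at least $\sqrt m/2$. Otherwise, the second demand has congestion at least $\sqrt m/2$ at $u$.

## 2. A Hierarchy of Well-Linked Sets

Theorem 1 uses two published results.

**Fact A (Feige et al. 2008).** *Given a graph on at most $n$ vertices and a vertex set $X$, one can find in randomized polynomial time a separation whose ratio is within a factor $\gamma=O(\sqrt{\log n})$ of the minimum.*

**Fact B (Räcke and Shah 2014).** *Given an edge-capacitated graph $H$ on at most $n$ nodes, one can find in randomized polynomial time a tree with leaf set $V(H)$ and the following property. Give each tree edge the capacity of the cut that it induces in $H$. Then each $\mathcal A\subseteq V(H)$ can be separated from its complement in the tree at a capacity at most $q$ times that of its cut in $H$, where $q=O(\log^{3/2}n\log\log n)$.*

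For disconnected $H$, the trees of its components are joined by edges of capacity zero. Similarly, we may assume that $G$ is connected. Otherwise, we join the separator trees of its components through a deletable node carrying the empty set.

We include the proof of the next statement because we need this particular form.

**Proposition 1 (After Long et al. 2025).** *For every nonempty connected set $C\subseteq V$, one can find in randomized polynomial time a nonempty $X_C\subseteq C$ such that:*

*(a) every component of $G[C]-X_C$ has at most $|C|/2$ vertices;*

*(b) every separation of $G[C]$ has ratio at least $1/\gamma$ with respect to $X_C$;*

*(c) for every $Y\subsetneq C$, some component of $G[C]-Y$ contains all but at most $3\gamma|Y|$ vertices of $X_C$.*

**Proof.** Start with $X=C$ and apply Fact A in $G[C]$. If the separation found has ratio less than 1, name its sides so that $|Y_1|\le|Y_2|$, replace $X$ by $(X\cap Y_2)\cup Y$, and repeat.

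Each step decreases $|X|$, since $|Y|<|X\cap(Y_1\cup Y)|$. It preserves (a), since each new component lies in $Y_1$ or in an old component. At termination (b) holds, and $X\ne\emptyset$ by (a).

For (c), let $m$ be the largest number of vertices of $X$ in a component of $G[C]-Y$. If $m\ge|X|/3$, take that component as $Y_1$. Then (b) gives
$$\gamma|Y|\ge\min\{|X|/3,\ |X|-m\}\ge(|X|-m)/3.$$
If $m<|X|/3$, add components to an initially empty $Y_1$ until $|X\cap(Y_1\cup Y)|\ge|X|/3$. At that point $|X\cap Y_1|<2|X|/3$, so (b) gives $\gamma|Y|\ge|X|/3$. □

We now define a rooted tree of *clusters*. The root is $V$, and the children of a cluster $C$ are the components of $G[C]-X_C$. There are at most $h=\lfloor\log_2n\rfloor+1$ levels. The sets $X_C$ partition $V$, so there are at most $n$ clusters. We write $[v]$ for the cluster $C$ with $v\in X_C$.

**Observation 1.** Clusters on the same level are disjoint and pairwise nonadjacent. Each vertex lies in at most $h$ clusters. If $uv\in E$, then $[u]=[v]$ or one of these clusters is an ancestor of the other.

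## 3. Sharing Boundary Vertices

A single vertex may border many clusters, so deleting it may separate all of them at unit cost. Edge cuts cannot express this. We show that every boundary splits into a part that is rarely shared and a part that is small.

Throughout this section, $\mathcal C$ is a family of disjoint, pairwise nonadjacent, connected vertex sets. Each $C\in\mathcal C$ comes with a nonempty set $\partial C\subseteq N(C)$. By nonadjacency, the set $U_0=\bigcup_C\partial C$ meets no member of $\mathcal C$.

An *assignment* on $U\subseteq U_0$ gives to some members $C$ a pair of vertices of $\partial C\cap U$, with no pair used twice. The pairs form a simple graph $\Gamma$ on $U$. Joining each pair through its member gives a separated subdivision of $\Gamma$, and hence the following.

**Observation 2.** Every subgraph of $\Gamma$ has at most $\rho$ times as many edges as vertices. If an unassigned member $C$ cannot be given a pair, then $\partial C\cap U$ is a clique of $\Gamma$.

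**Proposition 2.** *For every assignment on $U$, the sum of $|\partial C\cap U|$ over the assigned members is at most $12\rho^2(1+\ln n)|U|$.*

**Proof.** Put $s=2\rho+2\le4\rho$ and $d_C=|\partial C\cap U|$. At most $\rho|U|$ members are assigned, so those with $d_C<s$ contribute at most $4\rho^2|U|$.

For any $U'\subseteq U$, at most $\rho|U'|$ members satisfy $|\partial C\cap U'|\ge s$. Indeed, a maximal assignment on $U'$ assigns all of them, because $K_s$ has more than $\rho s$ edges.

Order $U$ uniformly at random. For each member with $d_C\ge s$, let $\tau_C$ be the position of the $s$th vertex of $\partial C\cap U$. Then
$$\mathbb E\,\tau_C=\frac{s(|U|+1)}{d_C+1}.$$
By the preceding paragraph, the $j$th smallest value of $\tau_C$ is at least $j/\rho$. Hence $\sum_C1/\tau_C\le\rho(1+\ln n)$ for every order. Since $\mathbb E(1/\tau_C)\ge1/\mathbb E\tau_C$, we obtain
$$\sum_{C:\,d_C\ge s}d_C\le s(|U|+1)\,\rho(1+\ln n)\le8\rho^2(1+\ln n)|U|.\qquad\square$$

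Put
$$\kappa=4\rho+1,\qquad \lambda=24\rho^2(1+\ln n).$$

**Proposition 3.** *One can find in polynomial time partitions $\partial C=L(C)\cup R(C)$, a guide $g(C)\in\partial C$ for each $C$, and sets $Q(u)$ of size at most $\kappa$ for $u\in U_0$, such that:*

*(a) $|R(C)|\le\kappa$ for every $C$;*

*(b) every vertex belongs to at most $\lambda$ of the sets $L(C)$;*

*(c) if $L(C)\ne\emptyset$, then $g(C)\in L(C)$, and every vertex guides at most $\kappa$ such members;*

*(d) if $L(C)=\emptyset$, then $\partial C\subseteq Q(g(C))$.*

**Proof.** Initially $U=U_0$, all members are *live* and unassigned, and all sets $L(C)$ and $R(C)$ are empty. While $U\neq\emptyset$, perform the following round.

1. Extend the current assignment until no further live member can be given a pair.
2. Choose $u\in U$ that has degree at most $4\rho$ in $\Gamma$ and lies in $\partial C$ for at most $\lambda$ assigned members $C$. Let $Q(u)$ consist of $u$ and its neighbors in $\Gamma$.
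3. For each live unassigned $C$ with $u\in\partial C$, set $R(C)=\partial C\cap U$ and declare $C$ dead. If $L(C)=\emptyset$, set $g(C)=u$.
4. For each assigned $C$ with $u\in\partial C$, add $u$ to $L(C)$. If the pair of $C$ contains $u$, cancel that pair and set $g(C)=u$, overwriting any earlier guide.
5. Remove $u$ from $U$.

A suitable $u$ exists. By Observation 2, fewer than half of the vertices of $U$ violate the first condition in step 2. By Proposition 2, fewer than half violate the second.

Every vertex of $\partial C$ enters exactly one of $L(C)$ and $R(C)$. In step 3, the set $R(C)$ is a clique of $\Gamma$ containing $u$, so $R(C)\subseteq Q(u)$. This proves (a) and (d). Part (b) follows from step 2.

If $L(C)\ne\emptyset$, then $C$ was assigned at some time. Its pair is eventually canceled in step 4, which gives it a guide in $L(C)$. Only step 4 can change this guide afterward. The round of $u$ cancels at most $4\rho$ pairs, which proves (c). □

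The algorithm need not know $\rho$. It can try the values $1,2,\dots$ until step 2 never fails, since only the conclusions of Proposition 3 are used below.

## 4. The Separator Tree

### 4.1. Construction

**Boundaries.** For the root cluster, set $L(V)=R(V)=\emptyset$. Process the other levels from the top down. For a cluster $C$ with parent $P$, define
$$\partial C=N(C)\cap\big(X_P\cup L(P)\big).\tag{1}$$
Since $G[P]$ is connected, we can fix a vertex $p(C)\in N(C)\cap X_P$, so $\partial C\neq\emptyset$. Apply Proposition 3 to the family of all clusters on the level.

Let $Q^*(u)$ be the union of the sets $Q(u)$ over all levels. Let $R^*(C)$ be the union of $R(D)$ over $D=C$ and all ancestors $D$ of $C$. Both sets have size at most $h\kappa$.

Since $N(C)\subseteq X_P\cup N(P)$, induction from the root gives
$$N(C)\subseteq L(C)\cup R^*(C).\tag{2}$$
Induction on (1) gives the following.

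**Observation 3.** If $v\in\partial C$, then $[v]$ is a proper ancestor of $C$, and $v\in L(D)$ for every cluster $D$ strictly between $C$ and $[v]$.

**Regions.** Call a nonroot cluster $C$ *pendant* if $L(C)=\emptyset$. Detaching every pendant cluster from its parent splits the hierarchy into *regions*. By Observation 3, if $v\in\partial C$, then $[v]$ lies in the region of the parent of $C$.

**Links.** For each unordered pair of distinct clusters $A,A'$, we build a set $W(A,A')\subseteq V$. Its vertices will be deleted whenever the two clusters are separated. These sets start empty and are filled by the following rules. An instruction that names the same cluster twice is ignored.

- **(W1)** For each cluster $C$ and proper ancestor $A$, take a maximal matching among the edges of $G$ between $X_C$ and $L(C)\cap X_A$. Add its vertices to $W(C,A)$.
- **(W2)** For each nonroot, nonpendant $C$, add $R^*(C)$ to $W([g(C)],C)$.
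- **(W3)** For each $C$ with parent $P$, add $R^*(P)$ to $W([g(C)],P)$.
- **(W4)** For each nonroot $C$ and each $u\in R(C)$, add $u$ to $W([g(C)],[u])$.

A pair $e$ with $W(e)\ne\emptyset$ is a *link*, of capacity $|W(e)|$. By the remark on regions, both ends of a link lie in the same region. Each region is thus an edge-capacitated graph whose nodes are clusters.

**The tree.** We assemble $T$ in three steps.

1. Apply Fact B to each region. Subdivide each edge of the resulting tree by a deletable node $z$. Let $W_z$ be the union of the sets $W(e)$ over the links $e$ crossing the corresponding cut.
2. For each vertex $u$ that guides a pendant cluster, add a deletable *hub* $\hat u$. Join it to $[u]$ and to every pendant cluster $C$ with $g(C)=u$. Let $W_{\hat u}$ be the union of the sets $R^*(C)$ over these clusters.
3. Attach each $v\in V$ as a leaf to $[v]$, with $W_v=\{v\}$.

No other node is deletable. Every region except the top one is attached through exactly one hub to the region above it, so $T$ is a tree.

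### 4.2. Validity

**Proposition 4.** *The tree $T$ satisfies (T1).*

**Proof.** Let $xu\in E$, and let $z$ be a deletable node with $x,u\notin W_z$. In particular $z\ne x,u$. Write $A\equiv A'$ if the clusters $A$ and $A'$ are connected in $T-z$. We must show that $[x]\equiv[u]$. The construction gives two facts:

(i) If $W(A,A')$ contains $x$ or $u$, then $A\equiv A'$.

(ii) If $D$ is pendant and $u\in R^*(D)$, then $D\equiv[g(D)]$.

By Observation 1, we may assume that $[u]$ is a proper ancestor of $C=[x]$. Then $u\in N(C)$, and (2) leaves two cases.

Suppose that $u\in L(C)$. The maximal matching in (W1) for $C$ and $[u]$ covers $x$ or $u$. Hence $C\equiv[u]$ by (i).

Suppose instead that $u\in R(D)$, where $D$ is $C$ or an ancestor of $C$. Every cluster $C'$ on the hierarchy path from $C$ to $D$ has $u\in R^*(C')$. Hence $C'\equiv[g(C')]$, by (ii) if $C'$ is pendant and by (W2) otherwise. If $C'\ne D$, its parent $P'$ is also on this path, so $[g(C')]\equiv P'$ by (W3). It follows that $C\equiv D\equiv[g(D)]$. Finally, $[g(D)]\equiv[u]$ by (W4). □

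### 4.3. Distortion

Call a pair $(e,w)$ with $w\in W(e)$ a *token*. The capacity of a link is its number of tokens. We show that all tokens can be routed in $G$ simultaneously.

**Proposition 5.** *There is a number $\Lambda=O(\rho^2\log^2n)$ such that:*

*(a) every hub satisfies $|W_{\hat u}|\le\Lambda$;*

*(b) each token $(\{A,A'\},w)$ can be given a witness path in $G$ from $X_A$ to $X_{A'}$, so that every vertex lies on the witness paths of at most $\Lambda$ tokens.*

**Proof.** Consider the pendant clusters $C$ guided by a vertex $v$. By Proposition 3(d), they satisfy $R(C)\cup\{p(C)\}\subseteq Q^*(v)$. The parent of $C$ is $[p(C)]$, so
$$\text{these clusters have at most }h\kappa\text{ distinct parents.}\tag{3}$$
Hence $|W_{\hat v}|\le h\kappa+(h\kappa)^2$, which proves (a).

For each token, fix one rule application that created it. For (W1), the witness path is the matching edge containing $w$. For (W2), (W3) or (W4) applied to $C$, it starts at $g(C)$ and has its interior in $C$. It ends at a vertex of $X_C$, at $p(C)$, or at $u$, respectively. These paths exist because $C$ is connected. Each cluster creates at most $3h\kappa$ tokens through these three rules.

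Fix a vertex $v$. It can occur on a witness path in six ways.

1. *It is an end of a matching edge.* The vertex $v$ occurs in at most $h$ matchings as a member of $X_C$, and in at most $h\lambda$ as a member of some $L(C)$. This gives at most $2h(1+\lambda)$ tokens.
2. *It lies in $C$.* There are at most $h$ such clusters, giving at most $3h^2\kappa$ tokens.
3. *It guides a nonpendant $C$.* By Proposition 3(c), there are at most $h\kappa$ such clusters, giving at most $3h^2\kappa^2$ tokens.
4. *It guides a pendant $C$.* By (3), rule (W3) gives at most $(h\kappa)^2$ distinct tokens. A token from (W4) is determined by $u\in Q^*(v)$, so there are at most $h\kappa$ of these.
5. *It is $p(C)$ in (W3).* The link joins $[v]$ to an ancestor of $[v]$, and $w\in R^*([v])$. This gives at most $h^2\kappa$ tokens.
6. *It is $u$ in (W4).* The token is $(\{D,[v]\},v)$, where $D=[g(C)]$ is a proper ancestor of $C$. By Observation 3, $v\in D$ or $v\in L(D)$. This gives at most $h(1+\lambda)$ tokens.

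The total is $O(h^2\kappa^2+h\lambda)=O(\rho^2\log^2n)$. □

**Proof of Theorem 1.** The construction takes randomized polynomial time, and (T1) holds by Proposition 4. It remains to prove (T2). If $S=V$, take $Z=V$. So let $S\subsetneq V$.

*Coloring.* We give each cluster $C$ a *color* $\chi(C)$, which is a component of $G-S$. If $C\subseteq S$, the choice is arbitrary. Otherwise, apply Proposition 1(c) with $Y=S\cap C$, and let $\chi(C)$ be the component of $G-S$ containing the one obtained. Define
$$S'=\{v\in V:\ v\notin\chi([v])\}.$$
Then $S\subseteq S'$, and
$$|S'|\le3\gamma\sum_C|S\cap C|\le3\gamma h|S|.\tag{4}$$

Consider a link whose ends $A,A'$ have different colors. Each of its witness paths meets $S'$. Otherwise, that path would avoid $S$ and join a vertex of $\chi(A)$ to a vertex of $\chi(A')$. By Proposition 5(b), these links have total capacity at most $\Lambda|S'|$.

*The set $Z$.* We put three kinds of nodes into $Z$.

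- The leaves in $S'$, at cost $|S'|$.
- For each region and each color, the subdivision nodes of a minimum cut in the region's tree that separates the clusters of that color from the others. By Fact B, their total cost is at most $2q\Lambda|S'|$.
- Each hub $\hat u$ such that $u\in S'$ or $u$ guides a pendant cluster meeting $S$. Their total cost is at most $\Lambda(|S'|+h|S|)$.

By (4),
$$c(Z)=O(q\Lambda\gamma h)\,|S|=O(\rho^2\log^6n)\,|S|.$$

*The pieces.* Let $\hat u\notin Z$, and let $C$ be a pendant cluster guided by $u$. Then $C\cup\{u\}$ is connected and avoids $S$, and $u\in\chi([u])$. Hence $\chi(C)=\chi([u])$. So all neighbors of a surviving hub have the same color.

Clusters that remain connected within a region's tree also have the same color. Therefore, all clusters in one component of $T-Z$ have the same color. A surviving leaf $v$ is attached to $[v]$ and belongs to $\chi([v])$. Every piece thus lies in a component of $G-S$. □

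## 5. Consequences for the CVSP and the MinMaxC

A family of disjoint subsets of $V$ *refines* another such family if each of its members lies in a member of the other. Suppose that a follower declares certain families *acceptable*, and that every refinement of an acceptable family is acceptable. The leader seeks a smallest $S$ for which the components of $G-S$ are acceptable. Let OPT be its size.

**Proposition 6.** *Let $T$ be a separator tree of distortion $\alpha$. Let $Z$ minimize $c(Z)$ subject to the pieces of $T-Z$ being acceptable. Then $W(Z)$ is feasible for the leader, and $|W(Z)|\le\alpha\,\mathrm{OPT}$.*

**Proof.** Applying (T2) to an optimal solution gives $c(Z)\le\alpha\,\mathrm{OPT}$. By (T1), the components of $G-W(Z)$ refine the pieces of $T-Z$. □

**Proof of Theorem 2.** Refinement preserves packability into $k$ shores of capacity $b$. It increases neither the largest piece nor the number of pairs within pieces. It therefore suffices to solve each problem on the tree of Theorem 1. Root that tree and process it from the leaves upward, merging children one at a time.

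For (a), label the nodes with $0,1,\dots,k$, where 0 means deleted and is allowed only on deletable nodes. Adjacent nodes with nonzero labels must agree. For each subtree, store the least cost for every label of its root and every vector of $k$ shore sizes at most $b$. This takes $n^{O(k)}$ time.

If $k\ge n$, the only requirement is that each piece has at most $b$ vertices. It is then enough to record whether the root is deleted and how many vertices of $V$ are connected to it.

For (b), record this same information and the cost, which is a polynomially bounded integer. For each state, store the best objective value over the completed pieces. Return $W(Z)$ for the best solution $Z$ of cost at most $\alpha B$. □

The restriction on $k$ cannot be dropped. On a disjoint union of paths, deciding whether the CVSP optimum is zero is bin packing with unary sizes. So, unless P = NP, no finite ratio is achievable in polynomial time for all $k$.

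## 6. Extension to Oblivious Routing

We use two further published results.

**Fact C (Leighton and Rao 1999, Feige et al. 2008).** *Suppose that every separation of a graph on at most $n$ vertices has ratio at least $1/\gamma$ with respect to $X$, where $\gamma\ge1$. Then a demand of $1/|X|$ for every ordered pair in $X$ can be routed with vertex congestion $\eta=O(\gamma\log n)$.*

**Fact D.** *Every edge-capacitated graph on at most $n$ nodes has an oblivious routing with the following property. If the demand across each cut is at most $q$ times its capacity, then each edge carries at most $\theta=O(q\log^2n)$ times its capacity.*

Fact D combines the $O(\log n)$ flow-cut gap (Linial et al. 1995, Aumann and Rabani 1998) with the $O(\log n)$-competitive routing of Räcke (2008).

**Proof of Theorem 3.** Let $\mu_C$ be the uniform distribution on $X_C$. By Proposition 1(b) and Fact C, each $x\in X_C$ has a unit *mixing flow* in $G[C]$ from $x$ to $\mu_C$. The mixing flows of one cluster together have congestion at most $\eta$. They may also be used in reverse.

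*The routing.* To route from $s$ to $t$, follow their path in $T$. It consists of its first and last edges, passages through hubs, and at most one segment in each region's tree. We implement these parts as follows.

- For the first and last edges, use the mixing flows of $s$ and $t$.
- For a segment from a cluster $A$ to a cluster $A'$, use the routing of Fact D on the links of the region. Split the flow on each link equally among its tokens. To send a token's share from $\mu_D$ to $\mu_{D'}$, use its witness path together with the mixing flows of the two ends of that path.
- For a passage through $\hat u$ from $A$ to $A'$, send the flow from $\mu_A$ to $u$ and then to $\mu_{A'}$. Between $u$ and $\mu_{[u]}$, use the mixing flow of $u$. Between $u$ and $\mu_C$ for a pendant $C$, use a fixed path through $C$ to a fixed $x_C\in X_C$, and then the mixing flow of $x_C$.

These flows add up to a unit $s$–$t$ flow that does not depend on the demands. Any cycles in it can be canceled.

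*The congestion.* Consider a demand that can be routed in $G$ with vertex congestion 1. If the tree path of a pair contains a deletable node $z$, then by (T1) every path joining that pair in $G$ meets $W_z$. The total demand through $z$ is therefore at most $|W_z|$.

In particular, each edge of a region's tree carries at most its capacity. By Fact B, the demand induced on a region is at most $q$ times the capacity of each of its cuts. Applied to a single pair, this also shows that the ends of every segment are joined by links, so the routing is well defined. By Fact D, each witness path carries at most $\theta$ units.

Proposition 5 now bounds the load on a vertex from witness paths by $\theta\Lambda$. Each hub carries at most $\Lambda$ units, and each vertex lies in at most $h$ clusters. The fixed paths through pendant clusters thus add a load of $O(h\Lambda)$.

The mixing flow of a vertex $x$ is used only when $x$ is a demand endpoint, an end of a witness path, the vertex of a hub, or the chosen vertex $x_{[x]}$. It therefore carries $O(\theta\Lambda)$ units. Summing over the at most $h$ clusters that contain a given vertex, the total congestion is
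$$O(h\,\eta\,\theta\,\Lambda)=O(\rho^2\log^9n).\qquad\square$$

## 7. Lower Bounds

Let $G_t$ be any subdivision of $K_t$ in which every edge is subdivided. For each edge $e$ of $K_t$, fix an interior vertex $m_e$ of its path and call it a *marker*.

**Proposition 7.** *Every separator tree of $G_t$ has distortion $\Omega(t^{1/3})$.*

**Proof.** Put $s=\lfloor(t/4)^{1/3}\rfloor$. We may assume that $s\ge2$. Root the tree $T$ at a node $r$ such that each component of $T-r$ contains at most half of the markers. Call a deletable node $z$ *cheap* if $|W_z|\le s^2$.

For a cheap $z$, let $U_z$ consist of the branch vertices in $W_z$ and both ends of every subdivision path whose interior meets $W_z$. Then $|U_z|\le2|W_z|\le2s^2\le t/4$.

The markers $m_e$ with $e\not\subseteq U_z$ lie in one component of $G_t-W_z$, and they form more than half of all markers. By (T1), they lie in one component of $T-z$. Hence $z\ne r$, and every marker $m_e$ in the subtree of $z$ has $e\subseteq U_z$. In particular, $W_z\ne\emptyset$ if that subtree contains a marker.

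Every marker is itself cheap. So the subtrees of the topmost cheap nodes partition the markers into *groups*.

Choose a uniformly random set $S$ of $s$ branch vertices. Fix an edge $e$, and let $z$ be the top node of its group. Given that $e\subseteq S$, the probability that $S$ contains a further vertex of $U_z$ is at most $2s^2\cdot s/t\le1/2$. If it contains none, then $e$ is the only edge of its group inside $S$. Thus, for some $S$, the markers $m_e$ with $e\subseteq S$ meet at least $s(s-1)/4$ groups.

Let $Z$ be given by (T2) for this $S$. If $c(Z)>s^2$, the distortion exceeds $s$. Otherwise, all nodes of $Z$ are cheap.

The markers $m_e$ with $e\subseteq S$ lie in different components of $G_t-S$. So all but at most one of them have a node of $Z$ on their path to $r$. Such a node costs at least 1 and lies in the subtree defining the marker's group. Hence $c(Z)\ge s(s-1)/4-1$, and the distortion is $\Omega(s)$. □

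The next argument adapts the lower bound of Azar et al. (2003) and Hajiaghayi et al. (2007) to unit capacities.

**Proposition 8.** *Every oblivious routing of $G_t$ has competitive ratio $\Omega(t)$ for vertex congestion.*

**Proof.** Put $r=\lfloor t/2\rfloor$ and choose distinct branch vertices $1,\dots,r,1',\dots,r'$. For each pair $\{i,j\}\subseteq\{1,\dots,r\}$, at least half of the flow from $m_{ij}$ to $m_{i'j'}$ passes through $i$, or at least half passes through $j$. Charge the pair to such a vertex.

Some $i$ is charged by at least $(r-1)/2$ pairs $\{i,j\}$. Unit demands for these pairs cause congestion at least $(r-1)/4$ at $i$. The same demands can be served by the vertex-disjoint paths $m_{ij}\to j\to j'\to m_{i'j'}$. □

**Proof of Theorem 4.** Graphs with no subdivision of $K_t$ have $\rho=O(t^2)$. So statement 1 implies statements 2 and 3, by Theorems 1 and 3.

Conversely, suppose that an $n$-vertex member of the class contains a subdivision of $K_t$. Put $t'=\lfloor\sqrt t\rfloor$. Since $t'+\binom{t'}2\le t$, the member contains some $G_{t'}$ as a subgraph. This subgraph is connected, belongs to the class, and has at most $n$ vertices. By Proposition 7 or Proposition 8, each of statements 2 and 3 forces $t'\le\operatorname{polylog}n$. □

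## 8. Conclusions

For unit costs, the vertex separators of a graph without large clique subdivisions are represented by one tree, up to a polylogarithmic factor. The tree does not depend on the capacity, the number of shores, or the follower's objective. Among subgraph-closed classes, Theorem 4 identifies exactly when such trees exist, and the same condition governs oblivious routing with unit vertex capacities.

The exact dependence on $\rho$ remains open. Our upper bounds are quadratic, while Proposition 8 gives a linear lower bound for routing. We have not optimized the logarithmic factors or tested the construction computationally.
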